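# Exact gradient updates with per-class learning rates: the optimal exponent of output size for generic low-rank schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Vincent, de Brébisson and Bouthillier showed that a $D\times d$ output layer with sparse targets and a spherical loss can be trained exactly in $O(d^2)$ operations per example. Their method gives all $D$ classes the same learning rate. We ask how much of the speedup survives when each class follows its own schedule. The answer depends on the rank $r$ of the table of rates, indexed by class and time step.

For fixed $r\ge2$ and almost all choices of per-class parameters, we give an exact algorithm with amortized cost $\tilde O(d^\omega(D/d)^{1-1/r})$ per minibatch of at most $d$ targets, where $\omega$ is a matrix multiplication exponent. The exponent of $D$ is optimal. For squared error, random initial weights and a schedule in general position, every exact algorithm needs $\Omega(d^2(D/d)^{1-1/r})$ amortized operations per step, even with unlimited preprocessing and all labels known in advance. Rank one behaves differently. For squared error, fixed $d$, almost all constant rates and uniformly random labels, the cost is $\tilde\Theta(\sqrt{D/\Lambda})$ when the next $\Lambda\le D/16$ labels are visible. The lower bounds hold for deterministic real-arithmetic algorithms with sign tests and rely on no conjecture.

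## 1 Introduction

Language models and recommender systems predict sparse targets among a very large number $D$ of classes. With a last hidden layer of dimension $d$, a direct gradient update of the output weights costs $O(Dd)$. Vincent et al. [1] reduced this to $O(d^2)$, without approximation, for the *spherical family* of losses, which contains squared error, the spherical softmax and the Taylor softmax [2].

Class frequencies in these applications are very uneven, and there are good reasons to give rare and frequent classes different learning rates [3]. Existing methods fall in two categories:

- *Factored updates* [1] are exact and independent of $D$, but rely on all non-target classes undergoing the same transformation. One copy of the algorithm is needed for each distinct schedule, so nothing is gained when all schedules differ.
- *Gramian methods* can treat classes unequally, but they perform a different optimization. They sweep over all classes [4, 5], or replace the Gram matrix by a stochastic estimate [6].

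We determine the cost of the exact update as a function of $D$ when the table of rates has rank $r$. A constant rate per class gives rank one. An initial and a final rate per class, joined by a shared linear or cosine decay, gives rank two. The amortized costs per step are:

| Rates | Algorithm (any spherical loss) | Lower bound (squared error) |
|---|---|---|
| fixed rank $r\ge2$ | $\tilde O\big(d^\omega(D/d)^{1-1/r}\big)$, without lookahead | $\Omega\big(d^2(D/d)^{1-1/r}\big)$, with any lookahead |
| rank one, lookahead $\Lambda\le D/16$ | $\tilde O\big(d^\omega(1+\sqrt{D/(d\Lambda)})\big)$ | $\Omega\big(\sqrt{D/\Lambda}\big)$ |

All entries hold for almost all per-class parameters. The lower bounds assume random initial weights, with a schedule in general position for $r\ge2$, and with constant rates and random labels for $r=1$. Under these assumptions, the speedup of order $D/d$ obtained in [1] falls to at most order $(D/d)^{1/r}$ at rank $r\ge2$. We know of no published sublinear exact algorithm for these problems, nor of a lower bound that grows with $D$.

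Our tools come from algebraic complexity. Counting algebraically independent constants goes back to Motzkin and Belaga [7, Ch. 5], and Shoup and Smolensky [8] used generic evaluation points in circuit lower bounds. The closest dynamic results concern other problems, notably convolution: the square-root algorithms of Reif and Tate [9] and the worst-case lower bounds of Frandsen, Hansen and Miltersen [10].

Section 2 presents the problem and Section 3 derives the algorithm. Section 4 proves the lower bound for $r\ge2$ and extends both bounds to per-class weight decay. Section 5 treats rank one.

## 2 The problem

### 2.1 Problem definition and setup

The output is $o=Wh$, where $W$ is a $D\times d$ matrix and $D\ge d$. A spherical loss has the form $\ell(q,s,\mathcal K,o_{\mathcal K},y_{\mathcal K})$. Here $q=\|o\|^2$, $s=\sum_j o_j$, and $\mathcal K$ lists the at most $K$ non-zero positions of the target $y$. We suppose that $\ell$ and its partial derivatives can be evaluated in $O(d)$ operations.

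**Mathematical notation**

- $w_j$ is the $j$-th row of $W$, written as a column, and $x_j=(w_j,1)\in\mathbb R^{d+1}$.
- For $\alpha\in\mathbb R^r$ and a multi-index $e$, we write $\alpha^e$ for the corresponding monomial. Unless stated otherwise, *degree* means the largest degree in any one variable.
- Two $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations, with $2\le\omega\le3$.
- $\tilde O$ hides powers of $\log D$ and factors depending only on $r$.

**Training procedure**

At step $t$ the layer receives a $d\times m$ minibatch $H$ of hidden representations and their targets, with $Km\le d$. It must return the total loss $L$ and the gradient $\nabla_H$ before the next minibatch arrives. Its weights are updated, possibly implicitly, by

$$w_j\leftarrow w_j-\lambda_{jt}\frac{\partial L}{\partial w_j},\qquad \lambda_{jt}=\alpha_j^Ta_t. \tag{1}$$

We call $\alpha_j\in\mathbb R^r$ the *profile* of class $j$, and $a_1,a_2,\ldots\in\mathbb R^r$ the *schedule*.

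Future hidden representations depend on the gradients returned, so they are unavailable. Future labels may be known. An algorithm has *lookahead* $\Lambda$ if at step $t$ it knows the target indices up to step $t+\Lambda-1$. Thus $\Lambda=1$ means no lookahead.

### 2.2 The easy part: loss, gradient and target rows

Suppose we have the target rows and the Gram matrix

$$Q=\sum_{j=1}^D x_jx_j^T,$$

which contains $W^TW$ and $\bar w=W^T\mathbf 1_D$. As in [1], these give $q$, $s$ and $o_{\mathcal K}$ for each example, and hence $L$.

Let $\nabla_q,\nabla_s\in\mathbb R^m$ hold the partial derivatives of $\ell$ in $q$ and $s$, and let the sparse $D\times m$ matrix $\mathring Y$ hold those in $o_{\mathcal K}$. The chain rule gives

$$\nabla_H=2W^TWH\operatorname{diag}(\nabla_q)+\bar w\nabla_s^T+W^T\mathring Y,$$

$$\frac{\partial L}{\partial W}=\big(2WH\operatorname{diag}(\nabla_q)+\mathbf 1_D\nabla_s^T+\mathring Y\big)H^T.$$

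So $L$, $\nabla_H$ and the updates of the at most $d$ target rows cost $O(d^\omega)$.

### 2.3 The hard part: all the other rows

A non-target row is updated by $x_j\leftarrow E_t(\alpha_j)x_j$, with the *transition*

$$E_t(\alpha)=\mathbf I-(\alpha^Ta_t)\begin{pmatrix}2H\operatorname{diag}(\nabla_q)H^T&H\nabla_s\\0&0\end{pmatrix}. \tag{2}$$

When all profiles are equal, one small matrix can accumulate the transitions and $Q$ can be updated directly. This is the mechanism of [1].

When they differ, updating $Q$ requires higher *moments*

$$M_e=\sum_j\alpha_j^e\,x_jx_j^T, \tag{3}$$

and updating those requires still higher ones. A stretch of $B$ steps involves on the order of $B^rd^2$ moment entries. This reaches the size of $W$ when $B\approx(D/d)^{1/r}$. For $r\ge2$ we will show that about one pass over the weights per such stretch is both sufficient and necessary.

## 3 An efficient algorithm for the exact update

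### 3.1 Passing between rows and polynomials

Using the FFT, two scalar polynomials of degree $O(g)$ in $r$ variables can be multiplied in $\tilde O(g^r)$ operations. With matrix coefficients of dimension $O(d)$, the cost is $\tilde O(d^\omega g^r)$ [11].

Let $g$ be a power of two and take $g^r$ profiles. Split them recursively into $2^r$ equal parts. We require that on each part, of size $\beta^r$, every function is interpolated by a polynomial of degree less than $\beta$. This asks that finitely many determinants be non-zero. Each is non-zero on a product grid, so the requirement holds for almost all profiles.

After a precomputation depending only on the profiles, each of the following costs $\tilde O(g^r)$:

- **a)** evaluating a polynomial of degree less than $4g$ at all the profiles;
- **b)** finding a polynomial of degree less than $2g$ with prescribed values there;
- **c)** computing $\sum_jz_j\alpha_j^e$, for given numbers $z_j$ and all $e$ with entries less than $4g$.

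Fast evaluation with precomputation is due to van der Hoeven and Lecerf [12] and to Neiger et al. [13]. We include a proof of the version we need.

**Proof that these operations have the stated cost.** For a), a part of size $\beta^r$ receives a polynomial of degree less than $4\beta$. Write it as $\sum_{e\in\{0,1,2,3\}^r}\alpha^{\beta e}f_e$, with each $f_e$ of degree less than $\beta$. Replace each $\alpha^{\beta e}$ by its precomputed interpolant on the part. The result has the same values there and degree at most $2\beta-2$, so it can be passed to the subparts. At $\beta=1$ it is the desired value.

For b), multiply the solution on each subpart by the precomputed interpolant of that subpart's indicator function, and add. By induction the degree is less than $2\beta$. In both recursions, each of the $1+\log_2g$ levels costs $\tilde O(g^r)$.

Finally, c) is the transpose of the linear map a). Reversing a linear circuit computes its transpose, at the same cost up to a constant factor and the number of inputs and outputs [7, Ch. 13]. ∎

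For $r=1$ and any set of at most $g$ distinct points, no precomputation is needed. Operations a) and b) are classical [11, Ch. 10]. For c), sum the fractions $z_j/(1-\alpha_j\xi)$ along a binary tree and expand the result in powers of $\xi$.

### 3.2 Following rows that are never targets

Consider at most $dg^r$ rows and $B\le g$ steps, with $B$ a power of two. Their *free evolution* is obtained by applying (2) at every step.

We construct a routine FREE that supplies their Gram matrix at each step, before receiving that step's transition, and returns their values at the end. Its total cost is

$$\tilde O(d^\omega g^r). \tag{4}$$

**Computing the initial moments.** Divide the rows into $d$ groups of size $g^r$, padding with zero vectors at generic profiles. Using b), build a $(d+1)\times d$ polynomial matrix $X(\alpha)=\sum_fX_f\alpha^f$ whose $i$-th column equals $x_j$ at $\alpha_j$ for every $j$ in group $i$. Using c), build the matrices $Z_e$ whose $i$-th column is the sum of $\alpha_j^ex_j$ over group $i$. Substituting the interpolant for the first factor $x_j$ in (3) gives

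$$M_e=\sum_fX_fZ_{e+f}^T.$$

After reversing the coefficients of $X$, one polynomial matrix product yields all moments whose indices have entries at most $2B$.

**Bookkeeping: keeping up-to-date moments.** We process an interval of $\beta$ steps recursively. We are given its initial moments, with index entries at most $2\beta$, and return the product of its transitions.

If $\beta=1$, supply $M_0$, wait for $E_t$, and return it. Otherwise process the first half, obtaining $P(\alpha)=\sum_fP_f\alpha^f$ of degree at most $\beta/2$. The moments at the midpoint are

$$M'_e=\sum_j\alpha_j^eP(\alpha_j)x_jx_j^TP(\alpha_j)^T=\sum_{f,f'}P_fM_{e+f+f'}P_{f'}^T.$$

When the entries of $e$ are at most $\beta$, all the moments on the right are available. The sum is the coefficient of $\alpha^{-e}$ in $P(\alpha)\big(\sum_{e'}M_{e'}\alpha^{-e'}\big)P(\alpha)^T$, so two polynomial matrix products give all the $M'_e$.

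Process the second half with these moments, obtaining $P'$, and return $P'P$. The work outside the two recursive calls is $\tilde O(d^\omega\beta^r)$, so the total is $\tilde O(d^\omega B^r)$.

**Recovering the rows.** Let $P$ be the product of all $B$ transitions. Compute $PX$, which has degree less than $3g$, and evaluate its $i$-th column on group $i$ using a). This gives every $P(\alpha_j)x_j$.

Altogether we use $O(d^2)$ calls to a), b) and c), besides the polynomial matrix products. This proves (4).

### 3.3 Putting it all together

Let $g$ be the least power of two with $g^r\ge D/d$. Divide training into phases of $B\le g$ steps, and let $\mathcal A$ be the set of classes that have been targets in the current phase. For each $j\in\mathcal A$ we store both its true value $x_j$ and its free evolution $\tilde x_j$.

**Algorithm 1: one phase.** Lines 2–5 are repeated $B$ times.

| Line | Operation | Cost |
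|---|---|---|
| 1 | Start FREE on all rows and set $\mathcal A=\emptyset$. | $\tilde O(d^\omega g^r)$ for the phase |
| 2 | Add the new targets to $\mathcal A$. Obtain their values by replaying the transitions of the phase. | $O(Bd^\omega)$ |
| 3 | Get $\tilde Q$ from FREE. Set $Q=\tilde Q+\sum_{j\in\mathcal A}(x_jx_j^T-\tilde x_j\tilde x_j^T)$. | $O(Bd^\omega)$ |
| 4 | Compute $L$, $\nabla_H$, $E_t$ and the new target rows. | $O(d^\omega)$ |
| 5 | Apply $E_t$ to the free copies and the non-target true rows in $\mathcal A$. Pass $E_t$ to FREE. | $O(Bd^\omega)$ |
| 6 | Store the rows returned by FREE, replacing those in $\mathcal A$ by their true values. | included in line 1 |

**Result 1.** *Fix $r$. For almost all profiles, every schedule and every spherical loss, Algorithm 1 returns exactly the losses and gradients of update (1), without lookahead. After precomputation on the profiles, its cost per step, amortized over at least $D$ steps, is*

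$$\tilde O\big(d^\omega(D/d)^{1-1/\max(r,2)}\big).$$

**Proof.** A row outside $\mathcal A$ has received only non-target updates during the phase, so it equals its free evolution. Lines 2, 3 and 6 are therefore correct, and Section 2.2 gives the outputs.

Since $|\mathcal A|\le Bd$, lines 2, 3 and 5 each consist of $O(B)$ matrix operations on blocks of at most $d$ rows. The cost per step is thus $\tilde O(d^\omega(g^r/B+B))$. Take $B=g$ for $r\ge2$, and $B$ within a factor two of $\sqrt g$ for $r=1$. ∎

For minibatches of $d$ examples with one target each, the direct update by block matrix products costs on the order of $d^\omega D/d$. At rank $r\ge2$, Result 1 saves a factor $(D/d)^{1/r}$ up to logarithms.

## 4 A lower bound with the same exponent for rank at least two

For the lower bounds we take squared error $L=\|Wh-y\|^2$, one example per step, and a one-hot target with label $c_t$. Absorbing a factor two into the rates, the update is

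$$w_j\leftarrow w_j-\lambda_{jt}\,(w_j^Th_t-\mathbf 1_{j=c_t})\,h_t, \tag{5}$$

where $0<\lambda_{jt}<1$, $\|h_t\|<1$ and $1\le t\le T$.

Let $F_0$ be the field generated over $\mathbb Q$ by the entries of the profiles and the schedule. We assume that the initial weights are algebraically independent over $F_0$. This holds with probability one for any initialization with a density.

### 4.1 The model of computation

An algorithm stores real numbers in registers, each written once. Each of the following counts as one operation:

- applying $+,-,\times,\div$ or $\exp$ to registers or real constants, or applying $\log$ or $\sqrt{\cdot}$ to a positive one;
- testing the sign of a register;
- outputting a register.

The next operation, including its operands and constants, may be any function of the rates, the initial weights, the visible labels and the earlier test outcomes. Preprocessing, memory and addressing are therefore free.

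The vector $h_t$ is placed in registers at step $t$. On every input, the algorithm must output the correct $L$ and $\nabla_h$ after finitely many operations, before receiving $h_{t+1}$. For squared error, Algorithm 1 fits this model.

Call $(h_1,\ldots,h_T)$ *regular* if, for every label sequence, all test outcomes are constant on a neighborhood of it.

**Proof that regular inputs form an open dense set.** Fix the labels. There are countably many finite sequences $\pi$ of test outcomes. Let $O_\pi$ be the open set on which all operations along $\pi$ are defined and its non-zero test outcomes hold. The inputs following $\pi$ form a relatively closed subset $X_\pi$ of $O_\pi$.

By Baire's theorem, every non-empty open set contains a non-empty open set $G$ in which some $X_\pi$ is dense. Then $G\cap O_\pi$ is non-empty, open and contained in $X_\pi$. So the outcomes are locally constant on an open dense set. Intersect these sets over the finitely many label sequences. ∎

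Operation counts are locally constant at regular inputs, so it suffices to bound them at *rational* regular inputs. At a rational input, update (5) is an invertible affine map over $F_0$, because $\lambda_{jt}\|h_t\|^2<1$. Hence **the $Dd$ weights remain algebraically independent over $F_0$ at every step.**

### 4.2 What a window of steps can compute

Fix the labels, a rational regular input, and a window $I$ of consecutive steps containing $N_I$ operations. Let $F_I$ be the field generated over $\mathbb Q$ by the values of their operands and results. Regard registers as functions of the inputs received in $I$, with the other inputs held fixed.

**Window property.** *The field $F_I$ has at most $2N_I$ generators. Every register written or output in $I$ has all its Taylor coefficients, at the chosen input, in $F_I$.*

**Proof.** The result of a binary operation lies in the field of its two operands. A unary operation contributes one operand and one result. This gives the count.

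For the second claim, use induction on the operations. An input coordinate has rational Taylor coefficients. An older register or a constant used in $I$ is a constant function with value in $F_I$. Arithmetic preserves power series over $F_I$. Finally, if $f=f_0+\delta$ and $\delta$ has no constant term, then

$$\exp f=e^{f_0}\exp\delta,\qquad \log f=\log f_0+\log(1+\delta/f_0),\qquad \sqrt f=\sqrt{f_0}\,(1+\delta/f_0)^{1/2}.$$

Each of these series has coefficients in $F_I$. ∎

### 4.3 Counting the operations in a short window

Put $n=\lfloor D/d\rfloor$ and $b=\lceil n^{1/r}\rceil$. A schedule is in *general position* if any $r$ of its vectors are linearly independent. For $r=2$, an example is $a_t=(1-\theta_t,\theta_t)$ with distinct $\theta_t$, as in linear or cosine decay.

**Result 2.** *Let $r\ge2$ and $n\ge2rb$, and let the schedule be in general position. For almost all profiles, with initial weights as above, every exact algorithm for (5) performs at least $nd(d+1)/8$ operations in every window of $rb$ steps. This holds for every label sequence and every regular input, even if all labels are known in advance. The average cost per step in such a window is at least*

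$$\frac{d^2\,n^{1-1/r}}{16\,r}.$$

Take a rational regular input. Number the steps of the window $I$ as $1,\ldots,B$, with $B=rb$, and let $w_j$ denote the weights at its start. Let $F$ be generated by $F_0$, $F_I$, and the entries of $w_j$ for the at most $B$ classes that are targets in $I$. Its transcendence degree satisfies

$$\operatorname{trdeg}(F/F_0)\le2N_I+Bd. \tag{6}$$

We will show that $F$ contains the entries of

$$C_e=\sum_{j=1}^D\alpha_j^e\,w_jw_j^T,\qquad e\in\{0,\ldots,b-1\}^r, \tag{7}$$

and that many of these entries are algebraically independent.

**Proof that the moments (7) lie in $F$.** The loss output at step $B$ is a polynomial in $h_1,\ldots,h_B$. Its Taylor coefficients at a rational point lie in $F$, so its ordinary coefficients do too.

For each class that is a target in $I$, subtract its contribution to this loss and add the contribution it would have made had it never been a target. Both are polynomials over $F$. Therefore

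$$\sum_{j=1}^D\Big(h_B^T(\mathbf I-\lambda_{j,B-1}h_{B-1}h_{B-1}^T)\cdots(\mathbf I-\lambda_{j1}h_1h_1^T)\,w_j\Big)^2$$

has coefficients in $F$.

For a non-zero $v\in\mathbb Q^d$, substitute $h_B=v$ and $h_\tau=\sigma_\tau v$ for $\tau<B$ in this polynomial. With $u_\tau=\sigma_\tau^2\|v\|^2$, it becomes

$$\sum_j(v^Tw_j)^2\prod_{\tau<B}(1-\lambda_{j\tau}u_\tau)^2.$$

For $S\subseteq\{1,\ldots,B-1\}$, the coefficient of $\prod_{\tau\in S}u_\tau$ shows that

$$\sum_j(v^Tw_j)^2\prod_{\tau\in S}\alpha_j^Ta_\tau\in F. \tag{8}$$

Next, the products of $p$ distinct forms among $\alpha^Ta_1,\ldots,\alpha^Ta_{p+r-1}$ are a basis of the homogeneous polynomials of total degree $p$. This is the argument of Chung and Yao [14]. Their number, $\binom{p+r-1}{r-1}$, equals the dimension. The $r-1$ forms omitted from a given product vanish together on a line. At a non-zero point of that line, the given product is non-zero by general position, while every other product vanishes. So the products are independent.

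A monomial in (7) has total degree $p\le r(b-1)$, so $p+r-1\le B-1$. It is therefore an $F_0$-linear combination of the products in (8). Thus $v^TC_ev\in F$ for every rational $v$. Since $C_e$ is symmetric, all its entries lie in $F$. ∎

**Proof that $nd(d+1)/2$ of these entries are algebraically independent.** First put all profiles on a product grid with $b$ values per axis, using $n$ of its points at least $d$ times each. This is possible because $n\le b^r$ and $nd\le D$.

By Lagrange interpolation, the Gram matrix of the rows at each grid point is a linear combination of the $C_e$. These Gram matrices depend on disjoint sets of rows. The map $Y\mapsto Y^TY$ on $d\times d$ matrices has Jacobian rank $d(d+1)/2$ at $Y=\mathbf I$. So the Jacobian of $W\mapsto(C_e)_e$ has a non-zero minor of order $nd(d+1)/2$ at some $W$.

This minor is a non-zero polynomial in the profiles and $W$. For almost all profiles it remains a non-zero polynomial in $W$. By the Jacobian criterion, the corresponding entries of the $C_e$ are algebraically independent polynomials in $W$. They have coefficients in $F_0$, and the weights are algebraically independent over $F_0$. Their values are therefore algebraically independent over $F_0$ as well. ∎

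**Proof of Result 2.** Combining these two facts with (6) gives

$$2N_I+Bd\ge nd(d+1)/2.$$

Since $B\le n/2$, we have $Bd\le nd(d+1)/4$, so $N_I\ge nd(d+1)/8$. Divide by $B=rb\le2rn^{1/r}$. ∎

The proof also covers the explicit grid profiles just described. Moreover, $r$ need not be fixed. For $r=\lceil\log_2n\rceil$ and large $n$, the bound is $\Omega(Dd/\log(D/d))$, so the direct update is optimal up to a logarithm.

### 4.4 Generalizing to per-class weight decay

The same obstruction arises with hyperparameters that never change in time. Give class $j$ a constant rate $\lambda_j$ and a decay factor $\rho_j$, with $0<\lambda_j<\rho_j<1$:

$$w_j\leftarrow\rho_jw_j-\lambda_j(w_j^Th_t-\mathbf 1_{j=c_t})h_t.$$

*For almost all $(\lambda_j,\rho_j)_j$, the bounds of Results 1 and 2 hold for this update with $r=2$.*

**Proof.** The transition has degree one in $(\lambda,\rho)$ and can be applied to $d$ rows in $O(d^\omega)$ operations. This is all that Section 3 uses.

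For the lower bound, let $F_0$ be generated by the $\lambda_j$ and $\rho_j$. The update is still invertible. Apply the substitution of Section 4.3 to the loss output after $p$ updates of the window. For $i\le p$, the coefficient of $u_1\cdots u_i$ gives

$$\sum_j(v^Tw_j)^2\rho_j^{2p}(\lambda_j/\rho_j)^i\in F.$$

Take $0\le i\le b-1$ and $b-1\le p\le2b-2$, which fits in $2b$ steps. We obtain the moments (7) of the rows $\rho_j^{b-1}w_j$ with profiles $(\rho_j^2,\lambda_j/\rho_j)$. Rescaling the rows preserves algebraic independence, and this change of parameters is a diffeomorphism. The rest of the proof is unchanged. ∎

## 5 Rank one: the value of knowing the labels

At rank one, $B$ steps involve only $O(B)$ moments, so the preceding count gives no growth in $D$. The cost has another source: the algorithm must be ready to produce whichever row becomes the next target.

### 5.1 A lower bound for every lookahead

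We take $d=1$ and constant rates $\lambda_{jt}=\lambda_j$. This case embeds in any larger $d$ by restricting the inputs to one coordinate axis.

**Result 3.** *Suppose the rates are algebraically independent over $\mathbb Q$, as almost all are, and the initial weights are as in Section 4. Draw the labels independently, each class having probability at least $\gamma/D$. If $\Lambda\le D/16$ and $T\ge D$, then at every regular input, every exact algorithm for (5) with lookahead $\Lambda$ performs in expectation at least*

$$\frac{\gamma\,T}{12}\sqrt{D/\Lambda}$$

*operations over the $T$ steps.*

Uniform labels have $\gamma=1$. Zipf's law allows $\gamma=1/(1+\ln D)$.

Choose a rational regular input whose coordinates are non-zero and have distinct squares. Put $B=\lfloor\sqrt{D\Lambda}\rfloor$. For $t\ge B+\Lambda$, let $J$ be the $\Lambda$ steps ending at $t$, and let $I$ be the $B$ steps just before $J$. The label $c=c_t$ is invisible during $I$, so $F_I$ and $N_I$ are determined by $c_1,\ldots,c_{t-1}$.

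Call a class *unprepared* if its rate is transcendental over $F_I$ and it is not a target in $I\cup J$ before step $t$. At most $2N_I$ of the rates are algebraic over $F_I$. So at least $D-2N_I-B-\Lambda$ classes are unprepared.

**Proof that an unprepared target forces $N_J\ge B/2$.** Take gradients with respect to the $B$ inputs of $I$. Registers older than $I$ and inputs received in $J$ have gradient zero. Registers written in $I$ have gradients in $F_I^B$, by the window property.

The operations in $J$ have at most $2N_J$ operands. By the chain rule, both outputs of step $t$ have gradients in the real span of at most $2N_J$ vectors of $F_I^B$.

At that step, $L=h_t^2\sum_jw_j^2-2w_ch_t+1$ and $\nabla_h=2h_t\sum_jw_j^2-2w_c$. Hence

$$w_ch_t=\tfrac12h_t\nabla_h-L+1,$$

so the gradient of $w_c$ lies in the same span.

Since $c$ is unprepared, $w_c$ equals $\prod_{\tau\in I}(1-\lambda_ch_\tau^2)$ times a factor independent of the inputs of $I$. This factor is non-zero because the weights are algebraically independent. The gradient of $w_c$ is therefore a non-zero multiple of

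$$\Big(\frac{h_\tau}{1-\lambda_ch_\tau^2}\Big)_{\tau\in I}.$$

If $2N_J<B$, some non-zero $z\in F_I^B$ is orthogonal to the span. Then $\lambda_c$ is a zero of

$$\lambda\mapsto\sum_{\tau\in I}\frac{z_\tau h_\tau}{1-\lambda h_\tau^2}.$$

This rational function has coefficients in $F_I$, and it is non-zero because its terms have distinct poles. So $\lambda_c$ is algebraic over $F_I$, a contradiction. ∎

**Proof of Result 3.** Conditioning on $c_1,\ldots,c_{t-1}$ gives

$$\mathbb E N_J\ge\frac{\gamma B}{2}\Big(1-\frac{B+\Lambda+2\,\mathbb E N_I}{D}\Big).$$

Let $N$ be the expected total number of operations, and sum over $t=B+\Lambda,\ldots,T$. Each step belongs to at most $\Lambda$ of the windows $J$ and at most $B$ of the windows $I$. Since $B+\Lambda\le5D/16$, there are at least $11T/16$ values of $t$. Thus

$$\Lambda N\ge\frac{\gamma B}{2}\Big(\frac{11}{16}\Big)^2T-\frac{\gamma B^2}{D}N.$$

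We have $\gamma B^2/D\le\Lambda$. Also $B\ge\frac34\sqrt{D\Lambda}$, because $\sqrt{D\Lambda}\ge4$. It follows that

$$N\ge\frac{363}{4096}\,\gamma T\sqrt{D/\Lambda}\ge\frac{\gamma T}{12}\sqrt{D/\Lambda}.\qquad∎$$

**Rational rates and weights.** Suppose an algorithm receives the profiles and initial weights in registers, and preprocesses them with finitely many uncounted operations of the same kind. The Baire argument then applies jointly to profiles, weights and inputs. The cost is locally constant on an open dense set, in which data satisfying our hypotheses are dense. For such algorithms, Results 2 and 3 hold throughout that set, including at its rational points.

### 5.2 Adapting the algorithm to attain the bound

**Result 4.** *For $r=1$, distinct profiles, any schedule and any spherical loss, lookahead $\Lambda$ allows exact updates in $\tilde O\big(d^\omega(1+\sqrt{D/(d\Lambda)})\big)$ operations per step, amortized over at least $D$ steps.*

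**Proof.** Take $g$ as in Section 3.3. Reducing $\Lambda$ if necessary, assume it is a power of two and at most $g$. Choose a power of two $B$ within a factor two of $\sqrt{g\Lambda}$, with $\Lambda\le B\le g$. Keep the phases of Algorithm 1, and divide each into blocks of $\Lambda$ steps. Since $r=1$, FREE can be started on any set of rows without precomputation.

At the start of a block, add all its targets to $\mathcal A$. Obtain the new rows by applying the product of the phase's transitions so far, as at the end of Section 3.2. Maintaining and applying this product costs $\tilde O(d^\omega B)$ per block. One call to FREE follows the free copies of $\mathcal A$ through the block at the same cost.

For the true rows we use the standard dyadic decomposition of time. Assign each row of $\mathcal A$ to the maximal dyadic subintervals of the block in which it is not a target, and run one call to FREE per subinterval. Each call returns its rows when it ends, so a row is explicit whenever it is a target or enters another call.

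The whole block receives at most $dB$ rows. A proper subinterval of length $\beta$ receives only targets of its sibling, hence at most $d\beta$ rows, and costs $\tilde O(d^\omega\beta)$. All these calls together cost $\tilde O(d^\omega B)$ per block.

At each step, line 3 is computed from the explicit target rows and the Gram matrices of the $O(1+\log\Lambda)$ running calls. The cost per step is $\tilde O(d^\omega(g/B+B/\Lambda))$, as claimed. ∎

## 6 Conclusion and future work

Independence from the output size in [1] relies on the shared learning rate as well as on the spherical form of the loss. For generic schedules of fixed rank $r\ge2$, the optimal exponent of $D$ for squared error is $1-1/r$, and every spherical loss can be trained within that exponent. Advance knowledge of the labels does not lower it. At rank one and fixed $d$, the cost is $\sqrt{D/\Lambda}$ up to logarithms for $\Lambda\le D/16$.

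The dependence on $d$ is settled up to a factor $d^{\omega-2}$ for $r\ge2$ and remains open at rank one. Our lower bounds concern squared error and exact outputs, so they do not exclude faster approximate methods. The algorithms are analyzed in exact arithmetic and have not been implemented. Their polynomial operations can be ill-conditioned, and finding a numerically stable version is a natural next step.
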